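\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{\bf Uniqueness and phase transition for general integer-valued time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study count time series whose conditional law belongs to a family $p(\cdot;\lambda)$
indexed by its mean, with $\lambda_t=f(Y_{t-1},Y_{t-2},\cdots)$. The Lipschitz coefficients
$\alpha_k$ of $f$ have sum less than one, and the family need not be stochastically ordered.
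A stationary ergodic solution with finite mean exists whenever $p$ is continuous.
For families with a common support and bounded Fisher information, and for
$\alpha_k=O(k^{-\gamma})$, we prove that the critical exponent for uniqueness of the
stationary solution with finite mean is $3/2$. If $\gamma>3/2$, the solution is unique and
absolutely regular. If $\gamma<3/2$, uniqueness can fail: we construct a model with
$\alpha_k\le k^{-3/2+o(1)}$ and $\sum_k\alpha_k$ arbitrarily small which has two ergodic
solutions with different means. Its conditional law is smooth in $\lambda$, arbitrarily close
to the Poisson law, and has the Poisson mean and variance. When $f$ is linear, there is at
most one stationary solution with finite variance for every $\gamma>1$. The nonlinear case
$\gamma=3/2$ is left open.

\section{Introduction}

Quasi-likelihood methods allow one to estimate and select models for count time series
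without knowing the conditional distribution. Ahmad and Francq (2016) developed the
estimation theory. Diop and Kengne (2020) treated model selection, with infinite and possibly
polynomially decaying memory, in the following class.

\medskip
\noindent{\bf Class} $\mathcal{OD}(f)$: the processes $\{Y_t,\ t\in\Z\}$ with values in
$\N_0=\N\cup\{0\}$ such that
\begin{equation}\label{model}
Y_t|\mathcal F_{t-1}\sim p(\cdot;\lambda_t),\qquad \lambda_t=f(Y_{t-1},Y_{t-2},\cdots),
\end{equation}
where $\mathcal F_{t}=\sigma(Y_s,\ s\le t)$ and $p(\cdot;\lambda)$ is a distribution with mean
$\lambda$.

\medskip
In that framework $f$ is a contraction, with Lipschitz coefficients $\alpha_k$, while $p$ is
unspecified. The existence of a stationary ergodic solution is taken as a hypothesis, and the
limiting contrasts and covariance matrices are defined through its law. Our question is whether
equation (\ref{model}) determines this law.

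The answer is known to be positive when $p(\cdot;\lambda)$ increases stochastically with
$\lambda$. Two counts with means $\lambda$ and $\lambda'$ can then be coupled at expected
distance $|\lambda-\lambda'|$, so the contraction passes from $f$ to the process. See Neumann
(2011) for the Poisson law, Davis and Liu (2016) for exponential families, and Aknouche and
Francq (2021) for general ordered families. With the method of Doukhan and Wintenberger (2008),
this covers infinite memory under the sole condition $\sum_k\alpha_k<1$; see also Doukhan and
Kengne (2015). Douc {\it et al.} (2013), Doukhan and Neumann (2019) and Doukhan {\it et al.}
(2020) use continuity in total variation instead of the order. They consider recursions of
finite order, whose memory decays geometrically.

Slowly decaying memory has been studied in the theory of $g$-measures, mainly through the
$k$-th variation of the kernel, that is, the joint effect of all the lags beyond $k$.
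Bramson and Kalikow (1993) found a positive continuous kernel with several stationary laws,
which is called a phase transition. Johansson and \"Oberg (2003) proved uniqueness when the
variations are square summable, and Berger {\it et al.} (2018) showed that $\ell^2$ cannot be
replaced by $\ell^{2+\epsilon}$. These counterexamples use majority votes, in which a single
observation can reverse the effect of a whole block. Summable Lipschitz coefficients are a much
stronger restriction. In this direction, Hulse (2006) gave an example concerning the sharpness
of the Dobrushin condition. The urn of Hammond and Sheffield (2013) has coefficients of order
$k^{-\gamma}$ and nontrivial stationary laws for $\gamma<3/2$, but it has absorbing states.
We know of no earlier phase transition for a strictly positive kernel with coefficients
$O(k^{-\gamma})$, for any $\gamma>1$.

Our main result, Theorem \ref{Th3}, provides one for all $\gamma<3/2$ at once. It lies in the
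class $\mathcal{OD}(f)$, with an arbitrarily small contraction constant and a conditional law
arbitrarily close to Poisson. The exponent is optimal: for families with a common support and
bounded Fisher information, uniqueness holds when $\gamma>3/2$ (Theorem \ref{Th1}). This
positive half adapts to unbounded counts the absolute continuity method of Johansson
{\it et al.} (2007) and Gallesco {\it et al.} (2018). We also show that linear conditional means
escape the transition: for the same families, the solution with finite variance is unique for
every $\gamma>1$ (Theorem \ref{Th2}).

Section 2 fixes the notation and the assumptions. The main results are stated in Section 3,
and their consequences for model selection in Section 4. The proofs are given in Section 5.

\section{Notation and assumptions}

\subsection{The framework}

Let $S\subset\N_0$ contain $0$, let $\Lambda\subset[0,\infty)$ be a closed interval, and for
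$\lambda\in\Lambda$ let $p(\cdot;\lambda)$ be a distribution on $S$ with mean $\lambda$.
We use the following terms.
\begin{itemize}
\item A \emph{solution} is a strictly stationary process with finite mean which satisfies
(\ref{model}). Uniqueness is understood in law.
\item A \emph{past} is a sequence $x=(x_1,x_2,\cdots)\in S^{\N}$. We denote by $P^x$ the law of
$(Y_t)_{t\ge1}$ generated by (\ref{model}) from $Y_{1-i}=x_i$, $i\ge1$.
\item For a given solution, $P_+$ is the law of $(Y_t)_{t\ge1}$, and $\beta_n(x)$ is the total
variation distance between $P^x$ and $P_+$ on $\sigma(Y_t,\ t\ge n)$. The solution is
\emph{absolutely regular} if $\E\beta_n(Y_0,Y_{-1},\cdots)\to0$.
\end{itemize}
The Poisson probabilities are written $\pi_y(\lambda)=e^{-\lambda}\lambda^y/y!$.

\subsection{Assumptions}

The first assumption is condition {\bf A}$_0(\Theta)$ of Diop and Kengne (2020) for a single
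function.

\medskip
\noindent{\bf Assumption A}$(f)$: there are numbers $\alpha_k\ge0$ with
$\|\alpha\|:=\sum_{k\ge1}\alpha_k<1$ such that $f$ maps
$\{x\in S^{\N}:\sum_k\alpha_kx_k<\infty\}$ into $\Lambda$ and
\[
|f(x)-f(x')|\le\sum_{k\ge1}\alpha_k|x_k-x'_k|.
\]

Set $D_t(x)=\sum_{i\ge1}\alpha_{t-1+i}x_i$. The law $P^x$ is well defined if $D_t(x)<\infty$
for all $t\ge1$, which holds for almost every past of a solution. On the family $p$ we consider
the following conditions.
\begin{enumerate}
\item[({\bf P1}):] for each $y$, the function $p(y;\cdot)$ is continuous;
\item[({\bf P2}):] $p(y;\lambda)>0$ on $S\times\Lambda$, and there is $c<\infty$ such that
\[
\sum_{y\in S}\big(\sqrt{p(y;\lambda)}-\sqrt{p(y;\lambda')}\big)^2\le c(\lambda-\lambda')^2
\qquad\text{for all }\lambda,\lambda'\in\Lambda;
\]
\item[({\bf M}$_r$):] $\big(\sum_yy^rp(y;\lambda)\big)^{1/r}\le c_0+c_1\lambda$ on $\Lambda$,
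for some $c_0,c_1\ge0$ with $c_1\|\alpha\|<1$.
\end{enumerate}
Condition ({\bf P2}) implies ({\bf P1}). It holds for every positive, continuously
differentiable family whose Fisher information is bounded on $\Lambda$. Under {\bf A}$(f)$,
condition ({\bf M}$_2$) holds if the variance of $p(\cdot;\lambda)$ is $O(1+\lambda)$.

\begin{example}
Let $\Lambda=[\underline c,\infty)$ with $0<\underline c<3$. Consider the zero-inflated law
\[
p(y;\lambda)=q(\lambda)\one\{y=0\}+(1-q(\lambda))\,\pi_y\big(\lambda/(1-q(\lambda))\big),
\]
where $q$ is smooth and non-decreasing, equal to $0.1$ for $\lambda\le3$ and to $0.5$ for
$\lambda\ge4$. Since $p(0;4)>p(0;3)$, this family is not stochastically ordered. Its Fisher
information is at most that of the pair formed by the inflation indicator and the Poisson
count, so ({\bf P2}) holds. Its second moment is at most $\lambda+2\lambda^2$, so
({\bf M}$_2$) holds when $\|\alpha\|<1/\sqrt2$.
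\end{example}

\section{Main results}

\subsection{Existence and uniqueness}

Existence requires neither an order on the family nor a rate of decay.

\begin{prop}\label{prop1}
Assume {\bf A}$(f)$ and ({\bf P1}). Then an ergodic solution exists, and almost every ergodic
component of a solution is a solution. If ({\bf M}$_r$) holds for some $r\ge1$, then every
solution satisfies $\E Y_0^r<\infty$.
\end{prop}

The next theorem gives uniqueness for a general conditional mean.

\begin{thm}\label{Th1}
Assume {\bf A}$(f)$ and ({\bf P2}). Suppose that $\alpha_k\le\bar\alpha_k$ for a sequence with
\begin{equation}\label{cond1}
\sum_{t\ge1}\Big(\sum_{k\ge t}\bar\alpha_k\Big)^2<\infty,
\end{equation}
and that either $(\bar\alpha_k)$ is non-increasing or ({\bf M}$_2$) holds. Then there is exactly
one solution, and it is absolutely regular. For every bounded past $x$, the laws $P^x$ and $P_+$
are equivalent and $\beta_n(x)\to0$.
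\end{thm}

For INARCH$(\infty)$ models, a much weaker decay is enough.

\begin{thm}\label{Th2}
Assume {\bf A}$(f)$ and ({\bf P2}), with $f(x)=\psi_0+\sum_{k\ge1}\psi_kx_k$ and
$\alpha_k=|\psi_k|$. If
\begin{equation}\label{cond2}
\sum_{k\ge1}k\psi_k^2<\infty,
\end{equation}
then at most one solution has finite variance, and such a solution is absolutely regular.
If ({\bf M}$_2$) also holds, there is exactly one solution.
\end{thm}

Since $\sum_k|\psi_k|<1$, condition (\ref{cond2}) holds as soon as $\psi_k=O(1/k)$. In
particular it holds whenever $(|\psi_k|)$ is non-increasing.

\subsection{The phase transition}

The following theorem shows that (\ref{cond1}) has the right exponent.

\begin{thm}\label{Th3}
Let $\epsilon\in(0,1)$, $S=\N_0$ and $\Lambda=[1/2,\infty)$. There exist a family $p$, a bounded
function $f$ and a constant $C$ with the following properties.
\begin{enumerate}
\item The law $p(\cdot;\lambda)$ has mean $\lambda$ and variance $\lambda$, each $p(y;\cdot)$ is
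infinitely differentiable, the Fisher information is bounded, and
\[
\Big|\frac{p(y;\lambda)}{\pi_y(\lambda)}-1\Big|\le\epsilon
\qquad\text{for all }y\in\N_0,\ \lambda\in\Lambda.
\]
\item Assumption {\bf A}$(f)$ holds with $\|\alpha\|\le\epsilon$ and
\begin{equation}\label{rate}
\alpha_k\le Ck^{-3/2}\exp\big(C(\log k)^{3/4}\big).
\end{equation}
Conditions ({\bf P2}) and ({\bf M}$_r$), for every $r\ge1$, hold as well.
\item Equation (\ref{model}) has two ergodic solutions with different means.
\end{enumerate}
\end{thm}

Under {\bf A}$(f)$ and ({\bf P2}), the situation is therefore as follows.
\begin{enumerate}
\item Geometric decay: the solution is unique and absolutely regular.
\item Riemannian decay, $\alpha_k=O(k^{-\gamma})$ with $\gamma>1$:
\begin{itemize}
\item if $\gamma>3/2$, the solution is unique and absolutely regular;
\item if $\gamma<3/2$, there may be several solutions, however small $\|\alpha\|$ is;
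\item if $f$ is linear and ({\bf M}$_2$) holds, the solution is unique and absolutely regular
for every $\gamma$.
\end{itemize}
\end{enumerate}
We do not settle the nonlinear case $\gamma=3/2$, nor whether (\ref{cond2}) can be removed.
The bound on the Fisher information in Theorem \ref{Th3} depends on $\epsilon$.

The function $f$ that we construct depends on each count only through a partition of $\N_0$
into four sets. It thus defines a strictly positive kernel on four letters with two stationary
laws. By (\ref{rate}), its variations are at most $k^{-1/2+o(1)}$, so they belong to
$\ell^q$ for all $q>2$. This recovers the conclusion of Berger {\it et al.} (2018), with the
additional bound (\ref{rate}) on the influence of each single lag.

\section{Application to model selection}

Suppose that $f=f_{\theta^*}$ belongs to a parametric family. Let $m^*$ be the true model and
let $\widehat m_n$ be any selection rule based on $Y_1,\cdots,Y_n$, for instance the minimizer
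of a penalized Poisson quasi-likelihood.

\begin{cor}
\begin{enumerate}
\item Under {\bf A}$(f)$, ({\bf P1}) and ({\bf M}$_r$) for some $r>2$, there is a stationary
ergodic solution with a moment of order greater than two, as assumed by Diop and Kengne (2020).
\item Under the conditions of Theorem \ref{Th1}, if $\widehat m_n$ is weakly (respectively
strongly) consistent for $m^*$ under the stationary solution, then it remains so when the
process starts from any bounded past.
\item In the model of Theorem \ref{Th3}, the Poisson quasi-likelihood estimator of a constant
mean has different almost sure limits under two ergodic solutions.
\end{enumerate}
\end{cor}

The first item is contained in Proposition \ref{prop1}, and the second follows from
$P^x\ll P_+$. The third holds because this estimator is the sample mean. Thus, below the
exponent $3/2$, the pseudo-true parameter of a candidate model need not be determined by the
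pair $(f,p)$.

\section{Proofs of the main results}

The letter $C$ stands for a finite constant which may change between occurrences, and $f(0)$
is the value of $f$ at the zero past.

\subsection{Proof of Proposition \ref{prop1}}

For $y\in S$ and a bounded function $\varphi$ of finitely many of the variables
$Y_{-1},Y_{-2},\cdots$, set
\[
\Xi_{\varphi,y}=\varphi\cdot\big(\one\{Y_0=y\}-p(y;\lambda_0)\big).
\]
A stationary law with finite mean is a solution if and only if all the $\Xi_{\varphi,y}$ are
centered. It suffices to check this for the countably many indicators $\varphi$ of cylinders.

\begin{lem}\label{lem1}
Assume {\bf A}$(f)$ and ({\bf P1}). Let $Q_n$ be laws on $S^{\Z}$ with
$\sup_{n,t}\E_{Q_n}Y_t<\infty$ and $\E_{Q_n}\Xi_{\varphi,y}\to0$ for all $\varphi,y$. Then
$(Q_n)$ is tight, and each of its stationary limit points is a solution.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem1}}\\
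The bound on the means gives tightness, and it passes to a limit point $Q$ by Fatou's lemma.
Let $\lambda_0^{(k)}=f(Y_{-1},\cdots,Y_{-k},0,\cdots)$. Uniformly over $Q$ and the $Q_n$, the
mean of $\lambda_0$ is bounded and $\E|\lambda_0-\lambda_0^{(k)}|\le C\sum_{i>k}\alpha_i$.
The function $p(y;\cdot)$ is bounded and uniformly continuous on compact sets. Hence replacing
$\lambda_0$ by $\lambda_0^{(k)}$ changes $\E\,\Xi_{\varphi,y}$ by a quantity which tends to
zero uniformly as $k\to\infty$. After this replacement, $\Xi_{\varphi,y}$ is a bounded
continuous function on $S^{\Z}$. It follows that $\E_Q\Xi_{\varphi,y}=0$. \fin

Start the recursion from $Y_t=0$, $t\le0$. By induction, $\E Y_t\le f(0)/(1-\|\alpha\|)$.
Let $Q_n$ be the average over $1\le t\le n$ of the laws of $(Y_{t+s})_{s\in\Z}$. Then
$\E_{Q_n}\Xi_{\varphi,y}=0$ and the limit points of $(Q_n)$ are stationary. Lemma \ref{lem1}
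gives a solution.

Under a stationary law, every invariant event belongs to $\mathcal F_{-1}$ up to a null set.
For a solution, each $\Xi_{\varphi,y}$ is therefore centered conditionally on the invariant
$\sigma$-field. So almost every ergodic component is a solution.

Finally, assume ({\bf M}$_r$) and take a solution with past $X=(Y_0,Y_{-1},\cdots)$. By
Minkowski's inequality, $n_t=\E(Y_t^r|\mathcal F_0)^{1/r}$ satisfies, for $t\ge1$,
\[
n_t\le c_0+c_1\Big(f(0)+\sum_{k<t}\alpha_kn_{t-k}+D_t(X)\Big).
\]
Thus $n_t\le C_0+d_t$, where
\[
C_0=\frac{c_0+c_1f(0)}{1-c_1\|\alpha\|},\qquad
d_t=c_1\Big(\sum_{k<t}\alpha_kd_{t-k}+D_t(X)\Big).
\]
Since $\E D_t(X)\to0$, the sequence $\E d_t$ is bounded and
$\limsup\E d_t\le c_1\|\alpha\|\limsup\E d_t$. Hence $\E d_t\to0$. For every $M>0$,
\[
\E\min(Y_0^r,M)=\E\min(Y_t^r,M)\le\E\min\big((C_0+d_t)^r,M\big)\longrightarrow\min(C_0^r,M).
\]
Letting $M\to\infty$ gives $\E Y_0^r\le C_0^r$. \fin

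\subsection{Proof of Theorem \ref{Th1}}

We use two classical results.
\begin{itemize}
\item The Kabanov--Liptser--Shiryaev criterion (Shiryaev (1996), Chapter VII, \S6): two laws on
$S^{\N}$ with equivalent finite-dimensional marginals are equivalent if the squared Hellinger
distances between their one-step conditional laws have a finite sum along every path.
\item The theorem of Rokhlin and Sinai (1961): for a stationary process on a countable alphabet
whose marginal law has finite entropy, the past and future tail $\sigma$-fields coincide up to
null sets. A law on $\N_0$ with finite mean has finite entropy.
\end{itemize}

\begin{lem}\label{lem2}
Assume {\bf A}$(f)$ and ({\bf P2}). Let $\mathcal A$ be a measurable set of pasts on which all
the $D_t$ are finite, such that for all $x,x'\in\mathcal A$,
\begin{equation}\label{l2}
\sum_{t\ge1}\ \sup_{y\in S^{t-1}}|f(y,x)-f(y,x')|^2<\infty .
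\end{equation}
Then at most one solution has its past in $\mathcal A$ almost surely. Such a solution is
absolutely regular, and for every $x\in\mathcal A$ the laws $P^x$ and $P_+$ are equivalent and
$\beta_n(x)\to0$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem2}}\\
By ({\bf P2}), (\ref{l2}) and the first result above, the laws $P^x$, $x\in\mathcal A$, are
mutually equivalent. For a solution with past in $\mathcal A$, the law $P_+$ is a mixture of
them, so it is equivalent to each of them. Distinct ergodic laws are mutually singular on
$\sigma(Y_t,\ t\ge1)$, by the ergodic theorem. Hence at most one ergodic solution has its past
in $\mathcal A$. The ergodic decomposition and Proposition \ref{prop1} give the uniqueness.

Let $E$ be a future tail event. By the second result, it is almost surely equal to an event of
$\mathcal F_0$. So $P^x(E)\in\{0,1\}$ for almost every past $x$, and equivalence gives
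$P_+(E)\in\{0,1\}$. The reverse martingale theorem now yields, for $x\in\mathcal A$,
\[
2\beta_n(x)=\E_{P_+}\Big|\E_{P_+}\Big(\frac{dP^x}{dP_+}\,\Big|\,Y_t,\ t\ge n\Big)-1\Big|
\longrightarrow0 .
\]
Absolute regularity follows by dominated convergence. \fin

Take $\mathcal A=\{x:\sum_tD_t(x)^2<\infty\}$. Since $|f(y,x)-f(y,x')|\le D_t(x)+D_t(x')$ for
$y\in S^{t-1}$, condition (\ref{l2}) holds. By (\ref{cond1}), $\mathcal A$ contains the bounded
pasts. It remains to show that it contains almost surely the past $X$ of any solution.

If $(\bar\alpha_k)$ is non-increasing, summation by parts gives
\[
D_t(X)\le\Big(\sup_{n\ge1}\frac1n\sum_{i=1}^nX_i\Big)\sum_{k\ge t}\bar\alpha_k ,
\]
and the supremum is almost surely finite by the ergodic theorem. If ({\bf M}$_2$) holds, then
$\E Y_0^2<\infty$ and $\E D_t(X)^2\le\E Y_0^2\,(\sum_{k\ge t}\bar\alpha_k)^2$. In both cases
$X\in\mathcal A$ almost surely. Proposition \ref{prop1} and Lemma \ref{lem2} complete the
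proof. \fin

\subsection{Proof of Theorem \ref{Th2}}

Linearity forces all solutions to have the same mean $\mu=\psi_0/(1-\sum_{k\ge1}\psi_k)$.
Their pasts therefore differ only by centered fluctuations. Set
\[
\widetilde D_t(x)=\sum_{i\ge1}\psi_{t-1+i}(x_i-\mu),\qquad
\mathcal A=\Big\{x:\ D_t(x)<\infty\text{ for all }t,\ \sum_t\widetilde D_t(x)^2<\infty\Big\}.
\]
For $y\in S^{t-1}$ we have $f(y,x)-f(y,x')=\widetilde D_t(x)-\widetilde D_t(x')$, so
(\ref{l2}) holds.

Consider a solution with finite variance, and let $\nu$ be the spectral measure of
$(Y_t-\mu)$. The process
\[
Y_t-\lambda_t=(Y_t-\mu)-\sum_{k\ge1}\psi_k(Y_{t-k}-\mu)
\]
is a martingale difference sequence with some finite variance $\sigma^2$. Hence
$|1-\sum_{k\ge1}\psi_ke^{-ik\omega}|^2\nu(d\omega)=\sigma^2d\omega/2\pi$, and $\nu$ has a density
bounded by $\sigma^2/(2\pi(1-\|\alpha\|)^2)$. For the past $X$ of this solution, we obtain
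\[
\E\sum_{t\ge1}\widetilde D_t(X)^2
\le\frac{\sigma^2}{(1-\|\alpha\|)^2}\sum_{t\ge1}\sum_{k\ge t}\psi_k^2
=\frac{\sigma^2}{(1-\|\alpha\|)^2}\sum_{k\ge1}k\psi_k^2<\infty .
\]
Thus $X\in\mathcal A$ almost surely, and Lemma \ref{lem2} applies. The last assertion follows
from Proposition \ref{prop1}. \fin

\subsection{Proof of Theorem \ref{Th3}}

We build a sequence of models with finite memory $\tau_j$ in which a perturbation of size
$\tau_j^{-1/2+o(1)}$ changes the marginal law by a fixed amount. Their limit has two solutions.
Passing a bias down a hierarchy of scales is the idea of Bramson and Kalikow (1993), and the use
of random markers comes from Berger {\it et al.} (2018). Running each level on top of the
previous one is in the spirit of G\'acs (2001).

The difficulty is to keep the Lipschitz coefficients small. Each level must read a signal
already amplified by the lower levels, and it must not read the effect of its own action.
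We therefore share time between three tasks: measuring the perturbation, displaying its sign,
and transmitting a slower random schedule to the next level.

\subsubsection*{The family $p$}

Let $\Delta=\epsilon/200$ and $\delta_0=\Delta/8$. Fix $b\ge4$ with
$\pi_b(1)+\pi_{b+1}(1)\le\delta_0$. For $y\in\{3,b,b+1\}$, let $\nu_y$ be the signed measure on
$\{0,1,2,y\}$ which gives mass $1$ to $y$ and annihilates the polynomials of degree at most two.
For instance, $\nu_3$ has masses $-1,3,-3,1$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to
$1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $\eta\in(0,1/4)$, define
\[
p(\cdot;\lambda)=\pi(\lambda)+\zeta\Big(\frac{\lambda-1}{\eta}\Big)
\Big\{\Delta\,\frac{\lambda-1}{\eta}\,\nu_3
+\sum_{y\in\{3,b,b+1\}}\big(\pi_y(1)-\pi_y(\lambda)\big)\nu_y\Big\}.
\]
The total mass, the mean and the variance are those of $\pi(\lambda)$. When
$|\lambda-1|\le2\eta$, the first term in braces has masses at most $6\Delta$ in absolute value,
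carried by $\{0,1,2,3\}$, where $\pi_y(1)>0.06$. The second has masses $O(\eta)$ on a fixed
finite set. So $|p(y;\lambda)/\pi_y(\lambda)-1|\le\epsilon$ for all small $\eta$.

Only finitely many probabilities have been changed, smoothly and on a compact interval. The
Fisher information is therefore bounded on $\Lambda$, and the inequality in ({\bf M}$_r$) holds
with any $c_1>1$. This proves item 1, and ({\bf M}$_r$) will follow from $\|\alpha\|<1$.

For $|h|\le1$ we have
\begin{equation}\label{frozen}
p(3;1+\eta h)=\pi_3(1)+\Delta h,\qquad p(y;1+\eta h)=\pi_y(1)\quad\text{for }y=b,b+1 .
\end{equation}
Split $[0,1)$ into consecutive intervals of lengths $p(y;1+\eta h)$, beginning with $y=b$ and
$y=b+1$ and continuing with the other values in increasing order. Let $\Gamma(h,\xi)$ be the
label of the interval containing $\xi$. If $\xi$ is uniform, $\Gamma(h,\xi)$ has law
$p(\cdot;1+\eta h)$. By (\ref{frozen}), the events $\{\Gamma(h,\xi)=b\}$ and
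$\{\Gamma(h,\xi)=b+1\}$ do not depend on $h$.

\subsubsection*{Relays}

Time intervals such as $(s,t]$ are sets of integers. For a function $\varphi$ of the past and a
sequence $y\in\N_0^{\Z}$, write $\varphi_t=\varphi(y_{t-1},y_{t-2},\cdots)$. Let
$\partial_k\varphi$ be the largest change in $\varphi$ caused by an arbitrary change of the
count at lag $k$, and let $\partial\varphi=\sup_k\partial_k\varphi$.

Let $1\le R\le\tau$ be integers, and let $a,\rho\in(0,1]$, $\delta\in(0,1/2]$ and $L\ge1$.
Consider three functions $u,w,z$ of the last $\tau$ counts, with
\[
0\le w\le1,\qquad |u|+aw\le1,\qquad |z|\le1 .
\]
A \emph{run} with noise $\xi\in[0,1)^{\Z}$ and input $h\in[-a,a]^{\Z}$ is a sequence $y$ such that
\[
y_t=\Gamma(u_t+w_th_t,\xi_t)\qquad\text{for all }t\in\Z .
\]
Probabilities below refer to independent uniform $\xi_t$. We call $(u,w,z)$ a \emph{relay} with
parameters $(\tau,R,a,\rho,\delta,L)$ if the following conditions hold.
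\begin{enumerate}
\item[({\bf R1}):] For every noise and every input there is exactly one run. For some fixed
measurable maps $\Phi$ and $\Psi$, it satisfies
\[
y_t=\Phi\big(\xi_{(t-\tau,t]},h_{(t-R,t]}\big),\qquad z_t=\Psi\big(\xi_{(t-\tau,t]}\big).
\]
\item[({\bf R2}):] For an interval $I$ of $R$ consecutive times,
\[
\PP(z=1\text{ on }I)\ge\rho,\qquad\PP(z=-1\text{ on }I)\ge\rho,\qquad
\PP(z=0\text{ on }I)\ge1-\delta .
\]
\item[({\bf R3}):] $\partial z\le L/\tau$.
\end{enumerate}
We call $z$ the schedule. It is computed from the counts, yet the input has no effect on it.
Since ({\bf R1}) holds pathwise, it also applies to inputs which depend on the run itself.

For a constant input $h\in[-a,a]$, let $O_t(h)$ be the indicator of $\{y_t=3\}$ and let
$M(h)=\E O_t(h)$. The \emph{gap} of the relay is $M(a)-M(-a)$.

The function $M$ is continuous. Indeed, switch the input from $h$ to $\tilde h$ after time $0$.
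The run is unchanged up to time $0$. Given the same past, the law of each of the next $R$ counts
changes by $O(|h-\tilde h|)$ in total variation. By ({\bf R1}), the switched run has
$\PP(y_R=3)=M(\tilde h)$, which proves the claim.

\begin{lem}\label{lem3}
Let $(u,w,z)$ be a relay with gap at least $\Delta$. Let $G\ge2$ be an integer and let $N$ be a
positive multiple of $3$ such that
\begin{equation}\label{condN}
\frac{N\rho^2\Delta^2}{384\,G^2}\ge\log\frac{2400N\tau}{\rho\delta}.
\end{equation}
Then there is a relay $(u',w',z')$ with parameters
\[
\tau'=30N\tau,\quad R'=3N\tau,\quad a'=\frac aG,\quad\rho'=\frac{\rho\delta}{400},\quad
\delta'=\frac\delta2,\quad L'=\frac{1680L}{\rho\Delta},
\]
whose gap is at least that of $(u,w,z)$ minus $4\delta$. Moreover $u'=u+wv$ and $w'=wA$, where
$v$ and $A$ depend on the last $\tau'$ counts and
\begin{equation}\label{incr}
|v|\le a,\qquad0\le A\le1,\qquad\partial v\le\frac{15aNL}{\tau},\qquad
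\partial A\le\frac{2L}{\tau}.
\end{equation}
\end{lem}

\noindent{\bf Proof of Lemma \ref{lem3}}\\
Put $W=N\tau$ and $[x]=\min(1,\max(0,x))$.

\medskip
\noindent{\bf (1.) Sharing time.} Define the weights
\[
A_t=[2z_{t-\tau}],\qquad T_t=[-2z_{t-\tau}],\qquad B_t=1-A_t-T_t=1-[2|z_{t-\tau}|].
\]
They correspond respectively to measuring, transmitting and displaying. Define also
\[
\bar A_t=\Big[2\min_{t-R<s\le t}z_{s-\tau}-1\Big],\qquad
\bar T_t=\Big[2\min_{t-R<s\le t}(-z_{s-\tau})-1\Big].
\]
These five functions depend on the last $3\tau$ counts, and each has $\partial\le2L/\tau$.
By construction,
\begin{equation}\label{nest}
\bar A_t>0\ \Rightarrow\ A=1\text{ on }(t-R,t],\qquad
\bar T_t>0\ \Rightarrow\ T=1\text{ on }(t-R,t].
\end{equation}
By ({\bf R2}), $\E\bar A_0\ge\rho$ and $\E\bar T_0\ge\rho$. In a run, $\bar A_t$ and $\bar T_t$
are functions of $\xi_{(t-3\tau,t-\tau]}$. They are thus independent of $O_t(h)$.

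Fix $h\in[-a,a]$ and $c\in[0,1]$. The variables $\bar A_s(O_s(h)-c)$ lie in $[-1,1]$ and have
mean $\E\bar A_0\,(M(h)-c)$. They are independent along progressions of step $3\tau$. Their
average over $W$ consecutive times is an average of $3\tau$ means of $N/3$ independent terms.
By Hoeffding's bound on the moment generating function and Jensen's inequality, it deviates from
its expectation by more than $x$ with probability at most $2\exp(-Nx^2/6)$. Take
$x=\rho\Delta/(8G)$. A union bound and (\ref{condN}) give, for any interval $I$ of length at
most $3W$,
\begin{equation}\label{conc}
\PP\Big(\max_{t\in I}\Big|\frac1{W\,\E\bar A_0}\sum_{s=t-W}^{t-1}\bar A_s(O_s(h)-c)-(M(h)-c)\Big|
>\frac\Delta{8G}\Big)\le\frac{\rho\delta}{400}.
\end{equation}
The same bound holds with $\bar T$ in place of $\bar A$.

\medskip
\noindent{\bf (2.) A rare marker.} Let $K=\lceil\log_2(100W/\delta)\rceil$. By (\ref{condN}),
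$K\le N$. For $1\le k\le K$, set $X_t^{(k)}=\min_{0\le i<k}z_{t-i\tau}$, and set $X_t^{(0)}=1$.
For $\theta\in[0,1)$, let
\[
q(k,\theta)=\PP\Big(\max_{0<t\le W}X_t^{(k)}>\theta\Big).
\]
The variables $z_{t-i\tau}$, $i\ge0$, are independent and $\PP(z_t>0)\le1/2$. Hence
$q(K,\theta)\le W2^{-K}\le\delta/100$, while $q(0,\theta)=1$.

Let $k(\theta)\in\{1,\cdots,K\}$ be the least $k$ with $q(k,\theta)\le\delta/100$. It is
non-increasing in $\theta$. Among the $K+1$ levels $\theta_i=i/(K+1)$, $0\le i\le K$, two
consecutive ones $\theta_i,\theta_{i+1}$ therefore have the same value $k$. Define
\[
e_t=\big[(K+1)(X_t^{(k)}-\theta_i)\big].
\]
This is a function of the last $W$ counts, and in a run it is a function of $\xi_{(t-W,t]}$.
We claim that, for any interval $I$ of length $W$,
\begin{equation}\label{marker}
\PP(e_t>0\text{ for some }t\in I)\le\frac\delta{100},\qquad
\PP(e_t=1\text{ for some }t\in I)\ge\frac{\rho\delta}{100}.
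\end{equation}
The first probability is $q(k,\theta_i)$. For the second, the minimality of $k$ gives
$q(k-1,\theta_{i+1})>\delta/100$. The event that $t$ is the first time in $(0,W]$ with
$X_t^{(k-1)}>\theta_{i+1}$ depends only on the noise up to time $t$. Independently of it,
$z_{t+\tau}=1$ with probability at least $\rho$. In that case
$X^{(k)}_{t+\tau}>\theta_{i+1}$, so $e_{t+\tau}=1$. Summing over $t$ and using stationarity
proves (\ref{marker}).

\medskip
\noindent{\bf (3.) A slow signal.} Set
\[
J_t=\max_{t-6W<s\le t}e_s,\qquad H_t=J_t-J_{t-20W}\in[-1,1].
\]
Then $H_t$ depends on the last $27W$ counts, in a run it is a function of $\xi_{(t-27W,t]}$,
and $\partial H\le2(K+1)L/\tau$. On the interval $(0,5W]$ we have:
\begin{itemize}
\item $H=1$, if $e=1$ somewhere in $(-W,0]$ and $e=0$ on $(-26W,-15W]$;
\item $H=-1$, if $e=1$ somewhere in $(-21W,-20W]$ and $e=0$ on $(-6W,5W]$;
\item $H=0$, if $e=0$ on $(-26W,-15W]\cup(-6W,5W]$.
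\end{itemize}
In each of the first two cases, the two events are independent and the second has probability
at least $1-11\delta/100\ge1/2$. Thus (\ref{marker}) yields
\begin{equation}\label{slow}
\PP\big(H=i\text{ on }(0,5W]\big)\ge\frac{\rho\delta}{200}\quad(i=\pm1),\qquad
\PP\big(H=0\text{ on }(0,5W]\big)\ge1-\frac{22\delta}{100}.
\end{equation}
The bound on $\partial H$ is too large for $H$ to serve as the new schedule. We shall feed $H$
into the old relay and read it back from the counts.

\medskip
\noindent{\bf (4.) The new relay.} Cut $[-a,a]$ into $G$ intervals of length $2a'$. One of them,
with midpoint $h^*$, satisfies
\begin{equation}\label{steep}
M(h^*+a')-M(h^*-a')\ge\Delta/G .
\end{equation}
Let $c^*=(M(h^*+a')+M(h^*-a'))/2$. By continuity, choose $h^\circ\in[-a,a]$ with
$M(h^\circ)=(M(a)+M(-a))/2$. Let $\chi:[-1,1]\to[-a,a]$ be affine on $[-1,0]$ and on $[0,1]$,
with $\chi(\pm1)=\pm a$ and $\chi(0)=h^\circ$. It is $2a$-Lipschitz. Define
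\[
U_t=\frac1{W\,\E\bar A_0}\sum_{s=t-W}^{t-1}\bar A_s\big(\one\{y_s=3\}-c^*\big),\qquad
V_t=\frac1{W\,\E\bar T_0}\sum_{s=t-W}^{t-1}\bar T_s\big(\one\{y_s=3\}-M(h^\circ)\big),
\]
\[
F_t=[4GU_t/\Delta]-[-4GU_t/\Delta],\qquad z'_t=[8V_t/\Delta-1]-[-8V_t/\Delta-1],
\]
and
\[
v=Ah^*+aBF+T\chi(H),\qquad u'=u+wv,\qquad w'=wA .
\]
All these functions depend on the last $\tau'=30W$ counts, and $|v|\le a$. For $|h'_t|\le a'$
we have $u'_t+w'_th'_t=u_t+w_th_t$, where
\begin{equation}\label{oldinput}
h_t=A_t(h^*+h'_t)+B_t\,aF_t+T_t\,\chi(H_t).
\end{equation}
This is a convex combination of points of $[-a,a]$. In particular $|u'|+a'w'\le1$.

\medskip
\noindent{\bf (5.) Property (R1).} Fix a noise $\xi$ and an input $h'\in[-a',a']^{\Z}$. A run of
the new triple is a run of the old relay for the input (\ref{oldinput}) that it generates.
Hence $z$, the weights and $H$ are determined by $\xi$. By (\ref{nest}) and ({\bf R1}) for the
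old relay,
\begin{equation}\label{noloop}
\begin{aligned}
\bar A_s>0\ &\Rightarrow\ y_s=\Phi\big(\xi_{(s-\tau,s]},(h^*+h')_{(s-R,s]}\big),\\
\bar T_s>0\ &\Rightarrow\ y_s=\Phi\big(\xi_{(s-\tau,s]},\chi(H)_{(s-R,s]}\big).
\end{aligned}
\end{equation}
The first line determines $U$ from $(\xi,h')$. It therefore determines $F$, the input
(\ref{oldinput}), and the run. This proves uniqueness.

Conversely, compute $U$ from the first line of (\ref{noloop}), define $h$ by (\ref{oldinput}),
and let $y$ be the run of the old relay with this input. By (\ref{nest}), $y$ satisfies
(\ref{noloop}). So the value of $U$ computed from $y$ is the one we started with, and $y$ is a
run of the new triple.

These formulas show that $y_t$ depends on $h'$ only through $(t-W-2R,t]\subset(t-R',t]$. They
also show that $V_t$, hence $z'_t$, does not depend on $h'$. Both $y_t$ and $z'_t$ depend on
$\xi$ only through $(t-28W-R,t]\subset(t-\tau',t]$. This is ({\bf R1}).

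\medskip
\noindent{\bf (6.) Property (R2).} Let $i\in\{-1,0,1\}$ and suppose that $H=i$ on $(0,5W]$. For
$t\in I=(2W,5W]$, the second line of (\ref{noloop}) allows us to replace $\one\{y_s=3\}$ by
$O_s(\chi(i))$ in $V_t$. Outside the event in (\ref{conc}), taken with $\bar T$, $h=\chi(i)$ and
$c=M(h^\circ)$, we get
\[
\Big|V_t-i\,\frac{M(a)-M(-a)}2\Big|\le\frac\Delta8\qquad\text{for all }t\in I .
\]
Since the gap is at least $\Delta$, this implies $z'=i$ on $I$. By (\ref{slow}), the probability
of $\{z'=i\text{ on }I\}$ is at least $\rho\delta/200-\rho\delta/400=\rho'$ for $i=\pm1$. For
$i=0$ it is at least $1-22\delta/100-\delta/400\ge1-\delta'$.

\medskip
\noindent{\bf (7.) The gap.} Take the constant input $h'=a'$. By (\ref{noloop}), we may replace
$\one\{y_s=3\}$ by $O_s(h^*+a')$ in $U$. By (\ref{steep}) and (\ref{conc}), with probability at
least $1-\delta$ we have $U\ge\Delta/(4G)$, hence $F=1$, on $(t-R,t]$. By ({\bf R2}), $B=1$ on
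this interval with probability at least $1-\delta$. When both events occur, the input
(\ref{oldinput}) equals $a$ on $(t-R,t]$, so $\one\{y_t=3\}=O_t(a)$.

The probability of $\{y_t=3\}$ is therefore within $2\delta$ of $M(a)$. In the same way, for
$h'=-a'$ it is within $2\delta$ of $M(-a)$. The gap decreases by at most $4\delta$.

\medskip
\noindent{\bf (8.) Lipschitz bounds.} These bounds concern arbitrary sequences of counts.
Changing one count affects one indicator $\one\{y_s=3\}$, and at most $3\tau$ of the weights
$\bar A_s$, each by at most $2L/\tau$. The same holds for $\bar T$. Hence
$\partial U$ and $\partial V$ are at most $7L/(\rho W)$, and
\[
\partial z'\le\frac{56L}{\rho\Delta W}=\frac{L'}{\tau'},\qquad
\partial F\le\frac{28GL}{\rho\Delta N\tau}\le\frac L\tau ,
\]
where the last inequality follows from (\ref{condN}). This gives ({\bf R3}). Bounding the three
terms of $v$ in turn, we obtain
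\[
\partial v\le\frac{aL}{\tau}\big\{2+(2+1)+(2+4(K+1))\big\}\le\frac{15aNL}\tau .
\]
This proves (\ref{incr}) and the lemma. \fin

\subsubsection*{Iteration}

From now on a superscript $(j)$ on a function, or a subscript $j$ on a parameter, denotes the
level. Start with
\[
u^{(0)}=0,\qquad w^{(0)}=1,\qquad z^{(0)}_t=\one\{y_{t-1}=b\}-\one\{y_{t-1}=b+1\}.
\]
By (\ref{frozen}) and the choice of $\Gamma$, this is a relay with gap $2\Delta$ and parameters
$(2,1,1,\pi_{b+1}(1),\delta_0,4)$. Apply Lemma \ref{lem3} repeatedly, with
\[
G_j=2^{(j+1)^3},\qquad N_j=3G_j^2\,2^{D(j+1)^2},
\]
where the integer $D\ge1$ is chosen as follows.

We have $\delta_j=2^{-j}\delta_0$ and $\rho_{j+1}=\rho_j\delta_j/400$. Hence
$\log(1/(\rho_j\delta_j))\le C(j+1)^2$. Also $\log(N_j\tau_j)\le CD(j+1)^4$. Here $C$ depends
only on $\Delta$ and $b$. The left side of (\ref{condN}) is thus at least $2^{(D-C)(j+1)^2}$,
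and the right side is at most $CD(j+1)^4$. A large enough $D$ makes (\ref{condN}) true for all
$j$. The gap always remains at least $2\Delta-4\sum_j\delta_j=\Delta$, so the iteration never
stops. The integer $D$ and the parameters of all the relays are independent of $\eta$, and so
are the constants below.

Since $a_j=\prod_{i<j}G_i^{-1}$ and $\tau_j=2\prod_{i<j}(30N_i)$, we have
\[
a_j^2\tau_j=2\prod_{i<j}\big(90\cdot2^{D(i+1)^2}\big)\le e^{C(j+1)^3},\qquad
N_jL_j\le e^{C(j+1)^3},\qquad\log\tau_{j+1}\ge\frac{(j+1)^4}{C}.
\]
Consequently,
\begin{equation}\label{level}
\frac{a_jN_jL_j}{\tau_j}=(a_j^2\tau_j)^{1/2}N_jL_j(30N_j)^{3/2}\,\tau_{j+1}^{-3/2}
\le\tau_{j+1}^{-3/2}\exp\big(C(\log\tau_{j+1})^{3/4}\big).
\end{equation}

Let $v^{(j)}$ and $A^{(j)}$ be the functions given by Lemma \ref{lem3} at step $j$. As
$\sum_{i>j}a_i\le a_j$, the functions $u^{(j)}$ converge uniformly to
\[
u^{(\infty)}=\sum_{j\ge0}v^{(j)}\prod_{i<j}A^{(i)},\qquad|u^{(\infty)}|\le1 .
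\]
The functions $v^{(j)}$ and $A^{(j)}$ do not depend on the lags beyond $\tau_{j+1}$. By
(\ref{incr}) and (\ref{level}),
\[
\partial_ku^{(\infty)}
\le\sum_{j:\,\tau_{j+1}\ge k}\big(\partial v^{(j)}+a_j\,\partial A^{(j)}\big)
\le17\sum_{j:\,\tau_{j+1}\ge k}\frac{a_jN_jL_j}{\tau_j}
\le Ck^{-3/2}\exp\big(C(\log k)^{3/4}\big).
\]
The last step uses that $x^{-1}\exp(C(\log x)^{3/4})$ decreases for large $x$, and that
$\sum_{j:\,\tau_{j+1}\ge k}\tau_{j+1}^{-1/2}\le2k^{-1/2}$.

Set $f=1+\eta u^{(\infty)}$ and $\alpha_k=\eta\,\partial_ku^{(\infty)}$. Since $f$ is a uniform
limit of functions of finitely many counts, we may change one coordinate at a time to get
\[
|f(x)-f(x')|\le\sum_k\alpha_k\one\{x_k\ne x'_k\}\le\sum_k\alpha_k|x_k-x'_k| .
\]
The bound on $\partial_ku^{(\infty)}$ is summable and independent of $\eta$. Choosing $\eta$
small gives $\|\alpha\|\le\epsilon$, which proves item 2.

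\subsubsection*{The two solutions}

Let $Q_j^\pm$ be the law of the run of the $j$-th relay with constant input $\pm a_j$. By
({\bf R1}), this run is stationary and $\xi_t$ is independent of $(y_s)_{s<t}$. So $Q_j^\pm$
solves (\ref{model}) with $f$ replaced by
\[
f_j^\pm=1+\eta\big(u^{(j)}\pm a_jw^{(j)}\big).
\]
These functions take values in $[1-\eta,1+\eta]$ and converge uniformly to $f$. Hence both
sequences $(Q_j^+)$ and $(Q_j^-)$ satisfy the hypotheses of Lemma \ref{lem1}. Along a common
subsequence, they converge to solutions $Q^+$ and $Q^-$ of (\ref{model}). All the gaps are at
least $\Delta$, so
\[
Q^+(Y_0=3)-Q^-(Y_0=3)\ge\Delta .
\]
By (\ref{frozen}), every solution satisfies
$\PP(Y_0=3)=\pi_3(1)+\Delta(\E Y_0-1)/\eta$. Thus $\E_{Q^+}Y_0-\E_{Q^-}Y_0\ge\eta$.
By Proposition \ref{prop1}, some ergodic component of $Q^+$ is a solution with mean at least
$\E_{Q^+}Y_0$, and some ergodic component of $Q^-$ is a solution with mean at most
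$\E_{Q^-}Y_0$. This proves item 3 and the theorem. \fin

\begin{thebibliography}{99}
\bibitem{AF16} Ahmad, A. and Francq, C. (2016). Poisson QMLE of count time series models.
{\it J. Time Series Anal.} 37, 291--314.
\bibitem{AF21} Aknouche, A. and Francq, C. (2021). Count and duration time series with equal
conditional stochastic and mean orders. {\it Econometric Theory} 37, 248--280.
\bibitem{BHS} Berger, N., Hoffman, C. and Sidoravicius, V. (2018). Non-uniqueness for
specifications in $\ell^{2+\epsilon}$. {\it Ergodic Theory Dynam. Systems} 38, 1342--1352.
\bibitem{BK} Bramson, M. and Kalikow, S. (1993). Nonuniqueness in $g$-functions.
{\it Israel J. Math.} 84, 153--160.
\bibitem{DL} Davis, R. A. and Liu, H. (2016). Theory and inference for a class of nonlinear
models with application to time series of counts. {\it Statist. Sinica} 26, 1673--1707.
\bibitem{DK20} Diop, M. L. and Kengne, W. (2020). Consistent model selection procedure for
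general integer-valued time series. arXiv:2002.08789.
\bibitem{DDM} Douc, R., Doukhan, P. and Moulines, E. (2013). Ergodicity of observation-driven
time series models and consistency of the maximum likelihood estimator.
{\it Stochastic Process. Appl.} 123, 2620--2647.
\bibitem{DK15} Doukhan, P. and Kengne, W. (2015). Inference and testing for structural change in
general Poisson autoregressive models. {\it Electron. J. Stat.} 9, 1267--1314.
\bibitem{DN} Doukhan, P. and Neumann, M. H. (2019). Absolute regularity of semi-contractive
GARCH-type processes. {\it J. Appl. Probab.} 56, 91--115.
\bibitem{DNT} Doukhan, P., Neumann, M. H. and Truquet, L. (2020). Stationarity and ergodic
properties for some observation-driven models in random environments. arXiv:2007.07623.
\bibitem{DW} Doukhan, P. and Wintenberger, O. (2008). Weakly dependent chains with infinite
memory. {\it Stochastic Process. Appl.} 118, 1997--2013.
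\bibitem{Ga} G\'acs, P. (2001). Reliable cellular automata with self-organization.
{\it J. Stat. Phys.} 103, 45--267.
\bibitem{GGT} Gallesco, C., Gallo, S. and Takahashi, D. Y. (2018). Dynamic uniqueness for
stochastic chains with unbounded memory. {\it Stochastic Process. Appl.} 128, 689--706.
\bibitem{HS} Hammond, A. and Sheffield, S. (2013). Power law P\'olya's urn and fractional
Brownian motion. {\it Probab. Theory Related Fields} 157, 691--719.
\bibitem{Hu} Hulse, P. (2006). An example of non-unique $g$-measures.
{\it Ergodic Theory Dynam. Systems} 26, 439--445.
\bibitem{JO} Johansson, A. and \"Oberg, A. (2003). Square summability of variations of
$g$-functions and uniqueness of $g$-measures. {\it Math. Res. Lett.} 10, 587--601.
\bibitem{JOP} Johansson, A., \"Oberg, A. and Pollicott, M. (2007). Countable state shifts and
uniqueness of $g$-measures. {\it Amer. J. Math.} 129, 1501--1511.
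\bibitem{Ne} Neumann, M. H. (2011). Absolute regularity and ergodicity of Poisson count
processes. {\it Bernoulli} 17, 1268--1284.
\bibitem{RS} Rokhlin, V. A. and Sinai, Ya. G. (1961). Construction and properties of invariant
measurable partitions. {\it Dokl. Akad. Nauk SSSR} 141, 1038--1041.
\bibitem{Sh} Shiryaev, A. N. (1996). {\it Probability}, 2nd edition. Springer, New York.
\end{thebibliography}

\end{document}
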